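\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Canonical realizations of polynomial response maps:\\
a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sontag's theorem that a
discrete-time polynomial response map over an infinite field $k$ is
realized by a quasi-reachable and algebraically observable $k$-system,
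and that this system is unique up to a unique isomorphism. The state
space is the Zariski closure of the set of shifts of the response map,
and the transition map is the shift. The point to be checked is that
the shift depends polynomially on the input. Lagrange interpolation
expresses this dependence by linear equations in the state, and such
equations survive passage to the closure.
\end{abstract}

\tableofcontents

\section*{Notations}

\begin{tabular}{@{}llr@{}}
$U^{*}$, $\Lambda$, $|w|$ & input words, empty word, length of $w$ & Section~\ref{sec:setup}\\
$A(X)$ & algebra of polynomial functions on $X$ & Section~\ref{sec:setup}\\
$h^{w}(x)$ & output after applying $w$ in state $x$ & Section~\ref{sec:setup}\\
$\Gamma$, $\sigma_{v}$ & set of all maps $U^{*}\to Y$, shift by $v$ & Section~\ref{sec:shift}\\
$N_{f}$, $X_{f}$ & set of shifts of $f$, its closure & Section~\ref{sec:shift}
\end{tabular}

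\section{Introduction}

In his 1976 thesis, Sontag developed a realization theory for
discrete-time systems whose outputs depend polynomially on past inputs.
Part of it appeared as \citet{sontag1979}, and a revised text of the
whole as \citet{sontag2026}, whose numbering we follow. Its main theorem
(Theorem~4.3 there) says that, over an infinite field $k$, \textit{each
polynomial response map has a canonical $k$-system realization, unique
up to a unique isomorphism}. This note proves that theorem directly from
the definitions, under the same hypotheses. In particular, $k$ need not
be algebraically closed, and neither finite dimensionality nor
boundedness is assumed. We do not revisit the finiteness criteria that
Sontag goes on to establish.

\paragraph{The known proof.}
The only earlier proof that we know is Sontag's. It obtains the
canonical system as a quotient of a free one. The input sequences are
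first completed to a space $\Omega$, the set of $k$-points of the algebra
of all Volterra series, and concatenation is extended to $\Omega$ by
duality (his Section~4.2). Every $k$-system is then shown to have an
algebraically observable quotient (his Proposition~4.1 and
Lemmas~4.11--4.12). For uniqueness, reachability maps are extended to
$\Omega$ (his Lemma~4.6), a factorization lemma for algebras supplies a
map between state spaces, and set-theoretic realization theory together
with a density argument shows that this map respects the dynamics (his
Lemmas~4.5 and~4.13).

\paragraph{The canonical realization as an orbit closure.}
We return instead to the classical construction of automata theory, in
which the states are the shifts $w\mapsto f(vw)$ of the response map $f$,
and we take the Zariski closure of this set of states. The observables
are then the coordinate functions and the reachable states are dense, so
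both properties required of a canonical system hold by construction.

There is one obstacle. On the space of all maps from input words to
outputs, the shift is \textit{not} polynomial in the input. However, for
each word $w$, all the shifts $x$ of $f$ obey one and the same
interpolation formula
\[
x(uw)=\sum_{c\in C}\ell_{c}(u)\,x(cw),
\]
with $C$ a finite set of input values and the $\ell_{c}$ polynomials.
Being linear in $x$, the formula remains true on the closure, where it
displays the shift as a polynomial map. Uniqueness amounts to using the
observables of a given canonical system as coordinates. None of the
steps listed in the previous paragraph is needed.

Section~\ref{sec:setup} recalls the definitions. The entire proof is in
Sections~\ref{sec:alg} and~\ref{sec:real}. Section~\ref{sec:other} gives
some complements, and Section~\ref{sec:add} records the origin of the
ideas used.

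\section{The Systems Setup}\label{sec:setup}

All notions in this section are those of \citet{sontag2026}. Fix an
infinite field $k$, and put $U:=k^{m}$ and $Y:=k^{p}$. Algebras and their
homomorphisms are over $k$ and unital. The set of finite words over $U$
is $U^{*}$; it includes the empty word $\Lambda$. The most recent input
is written on the right, and $|w|$ is the length of $w$.

\begin{definition}
A \textit{Volterra series} is a formal power series over $k$ in commuting
variables $\xi_{ir}$, $1\le i\le m$, $r\ge 1$, whose degree in each single
variable is finite. A map $f:U^{*}\to Y$ is a \textit{polynomial response
map} iff there is a $p$-tuple $\psi$ of Volterra series with
\[
f(u_{t}\cdots u_{1})=\psi(u_{1},\ldots,u_{t},0,0,\ldots)
\]
for all words, the vector $u_{r}$ being substituted for
$(\xi_{1r},\ldots,\xi_{mr})$.
\end{definition}

The right-hand side is a finite sum. Leading zeros do not affect it:
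\begin{equation}\label{eq:zero}
f(0w)=f(w)\quad\text{for all } w \text{ in } U^{*}.
\end{equation}
Thus $f$ may equally be read as a map on finitely nonzero input
sequences, as in \citet[Sections~2 and~4.2]{sontag2026}.

\begin{definition}
A \textit{$k$-space} is a set $X$ with an algebra $A(X)$ of functions
$X\to k$, called \textit{polynomial functions}, such that each
homomorphism $A(X)\to k$ is the evaluation $e_{x}$ at exactly one point
$x$. The \textit{(Zariski) closed} sets are the common zero sets of
families of polynomial functions. A map between $k$-spaces is
\textit{polynomial} iff composition with it carries polynomial functions
to polynomial functions. It is an \textit{isomorphism} iff it also has a
polynomial inverse.
\end{definition}

It suffices to test polynomiality on generators of the algebra of the
target. Polynomial maps are continuous, since the preimage of a zero set
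is a zero set. The spaces $U$ and $Y$ carry the usual polynomials, and the
polynomial functions on $X\times U$ are the finite sums
$\sum a_{i}(x)q_{i}(u)$ with $a_{i}$ in $A(X)$ and $q_{i}$ in $A(U)$.

\begin{definition}
A \textit{$k$-system} $\Sigma=(X,P,h,x^{\#})$ consists of a $k$-space $X$,
polynomial maps $P:X\times U\to X$ and $h:X\to Y$, and a state $x^{\#}$
with $P(x^{\#},0)=x^{\#}$. Extend $P$ to words by $P(x,\Lambda):=x$ and
$P(x,uw):=P(P(x,u),w)$, and put
\[
h^{w}(x):=h(P(x,w)).
\]
The components of the polynomial maps $h^{w}$, $w$ in $U^{*}$, are the
\textit{basic observables}. We say that $\Sigma$
\begin{enumerate}
\item[(a)] \textit{realizes} $f$ iff $h^{w}(x^{\#})=f(w)$ for all $w$;
\item[(b)] is \textit{quasi-reachable} iff the \textit{reachable set}
$\{P(x^{\#},v)\mid v\in U^{*}\}$ is dense in $X$;
\item[(c)] is \textit{algebraically observable} iff the basic observables
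generate $A(X)$;
\item[(d)] is \textit{canonical} iff both (b) and (c) hold.
\end{enumerate}
A \textit{morphism} $T:\Sigma\to\hat\Sigma$ is a polynomial map
$T:X\to\hat X$ such that
\[
T(x^{\#})=\hat x^{\#},\qquad T(P(x,u))=\hat P(T(x),u),\qquad \hat h\circ T=h.
\]
It is an \textit{isomorphism} iff it is an isomorphism of $k$-spaces, in
which case its inverse is also a morphism.
\end{definition}

By induction on $|w|$, every morphism satisfies
\begin{equation}\label{eq:morph}
\hat h^{w}\circ T=h^{w}\quad\text{for all } w \text{ in } U^{*}.
\end{equation}

\section{Algebraic Preliminaries}\label{sec:alg}

We need one standard fact: generators of $A(X)$ can serve as coordinates
on $X$. Let $I$ be any set. A polynomial on $k^{I}$ is an ordinary
polynomial in finitely many of the coordinates, and the closed subsets of
$k^{I}$ are the common zero sets of families of polynomials. So the
closure $\overline{Z}$ of a set $Z$ consists of the points that satisfy
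every polynomial equation valid on $Z$.

\begin{lemma}\label{lem:coord}\leavevmode
\begin{enumerate}
\item[(a)] A closed subset of $k^{I}$, with the algebra generated by the
coordinate functions, is a $k$-space. Its topology is the one induced
from $k^{I}$.
\item[(b)] If $X$ is a $k$-space and the functions $a_{i}$, $i$ in $I$,
generate $A(X)$, then $a=(a_{i}):X\to k^{I}$ is an isomorphism onto a
closed subset.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be any set, $a:X\to k^{I}$ any map, and $A$ the algebra generated
by its components $a_{i}$. Then $A$ is the quotient of the algebra of
polynomials on $k^{I}$ by the ideal of those vanishing on $a(X)$. Hence
$\mu\mapsto(\mu(a_{i}))_{i\in I}$ is a bijection from the set of
homomorphisms $A\to k$ to the zero set $\overline{a(X)}$ of this ideal. It
sends $e_{x}$ to $a(x)$. Therefore $(X,A)$ is a $k$-space if and only if
$a$ maps $X$ bijectively onto $\overline{a(X)}$.

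Taking for $a$ the inclusion of a closed set gives (a); the topology is
the induced one because the polynomial functions are the restrictions of
polynomials. In (b), it follows that $a$ is a bijection onto a closed
set. This bijection matches the generators $a_{i}$ with the coordinate
functions, so $a$ and $a^{-1}$ are both polynomial.
\end{proof}

\section{Realization Theory}\label{sec:real}

\subsection{Shifts and Interpolation}\label{sec:shift}

Let $\Gamma$ be the set of all maps $x:U^{*}\to Y$. We view it as $k^{I}$
with $I=U^{*}\times\{1,\ldots,p\}$, so that the coordinates of $x$ are the
entries of the vectors $x(w)$. For a word $v$, define the \textit{shift}
$\sigma_{v}:\Gamma\to\Gamma$ by
\[
(\sigma_{v}x)(w):=x(vw).
\]
Then $\sigma_{u}\sigma_{v}=\sigma_{vu}$. Each coordinate of $\sigma_{v}x$
is a coordinate of $x$, so each $\sigma_{v}$ is continuous. A response map
$f$ is itself a point of $\Gamma$, and we put
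\[
N_{f}:=\{\sigma_{v}f\mid v\in U^{*}\},\qquad X_{f}:=\overline{N_{f}} .
\]

\begin{lemma}\label{lem:interp}
Let $f$ be a polynomial response map and $w$ a word. There are a finite
set $C\subseteq U$ and polynomials $\ell_{c}$ on $U$, $c$ in $C$, such that
\begin{equation}\label{eq:interp}
x(uw)=\sum_{c\in C}\ell_{c}(u)\,x(cw)
\qquad\text{for all $x$ in $X_{f}$ and $u$ in $U$.}
\end{equation}
\end{lemma}

\begin{proof}
Put $r:=|w|+1$, and let $d\ge 0$ bound the degrees of the $p$ Volterra
series of $f$ in each of $\xi_{1r},\ldots,\xi_{mr}$. Whatever the word $v$
may be, these are the variables for which $u$ is substituted in $f(vuw)$.
So for every $x=\sigma_{v}f$ in $N_{f}$, the map $u\mapsto x(uw)$ is
polynomial, of degree at most $d$ in each entry $u^{(i)}$ of $u$. Choose a
set $D$ of $d+1$ elements of $k$, and let
\[
C:=D^{m},\qquad
\ell_{c}(u):=\prod_{i=1}^{m}\ \prod_{b\in D\setminus\{c^{(i)}\}}
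\frac{u^{(i)}-b}{c^{(i)}-b}.
\]
Lagrange's formula, applied to one entry of $u$ at a time, gives
\eqref{eq:interp} for all $x$ in $N_{f}$. For each fixed $u$,
\eqref{eq:interp} consists of $p$ linear equations in finitely many
coordinates of $x$. Hence it also holds on the closure $X_{f}$.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{theorem}[Sontag]\label{thm:main}
Every polynomial response map $f$ over an infinite field $k$ is realized
by a canonical $k$-system, namely
\[
\Sigma_{f}:=(X_{f},P_{f},h_{f},f),\qquad
P_{f}(x,u):=\sigma_{u}x,\qquad h_{f}(x):=x(\Lambda).
\]
For any canonical $k$-system $\Sigma$ realizing $f$, there is exactly one
isomorphism $\Sigma_{f}\to\Sigma$.
\end{theorem}

\begin{proof}
\textit{Existence.} By Lemma~\ref{lem:coord}(a), $X_{f}$ is a $k$-space.
Each $\sigma_{u}$ is continuous and maps $N_{f}$ into itself, so it maps
$X_{f}$ into itself. The coordinates of $P_{f}(x,u)$ are the entries of
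the vectors $x(uw)$, and \eqref{eq:interp} exhibits them as polynomial
functions on $X_{f}\times U$. So $P_{f}$ is polynomial. The components of
$h_{f}$ are coordinates, and $\sigma_{0}f=f$ by \eqref{eq:zero}. Thus
$\Sigma_{f}$ is a $k$-system. For every word $w$,
\[
P_{f}(x,w)=\sigma_{w}x,\qquad h_{f}^{w}(x)=x(w).
\]
By the first formula the reachable set is $N_{f}$, which is dense. By the
second, $\Sigma_{f}$ realizes $f$ and its basic observables are the
coordinate functions, which generate $A(X_{f})$.

\textit{Uniqueness.} Let $\Sigma=(X,P,h,x^{\#})$ realize $f$, and define
$H:X\to\Gamma$ by $H(x)(w):=h^{w}(x)$. The definitions give
\begin{equation}\label{eq:H}
H(x^{\#})=f,\qquad H(P(x,u))=\sigma_{u}H(x),\qquad H(x)(\Lambda)=h(x).
\end{equation}
In particular, $H$ maps the reachable set onto $N_{f}$. Now let $\Sigma$ be
canonical. The components of $H$ are the basic observables, so by
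Lemma~\ref{lem:coord}(b), $H$ is an isomorphism of $X$ onto a closed subset
of $\Gamma$. By quasi-reachability, $N_{f}$ is dense in that subset. Hence
$H(X)=X_{f}$, and \eqref{eq:H} says that $H$ is an isomorphism
$\Sigma\to\Sigma_{f}$. Finally, by \eqref{eq:morph}, any morphism
$T:\Sigma\to\Sigma_{f}$ satisfies
\[
T(x)(w)=h_{f}^{w}(T(x))=h^{w}(x),
\]
that is, $T=H$. So $H^{-1}$ is the only isomorphism $\Sigma_{f}\to\Sigma$.
\end{proof}

\section{Other Topics}\label{sec:other}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{An Example and Some Remarks}

\begin{example}
Let $k=\mathbb{R}$, $m=p=1$, and let $f$ be the response of
\[
x(t+1)=u(t),\qquad y(t)=x(t)^{2},\qquad x^{\#}=0,
\]
a noncanonical system considered in \citet[Section~2]{sontag2026}. Every
shift of $f$ agrees with $f$ on nonempty words, and its value at $\Lambda$
can be any square. So $N_{f}$ is a half-line in $\Gamma$, and $X_{f}$ is
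the whole line. In the coordinate $x(\Lambda)$, the system $\Sigma_{f}$
reads $x(t+1)=u(t)^{2}$, $y(t)=x(t)$.
\end{example}

\begin{remark}\label{rem:gamma}
The shift does not make $\Gamma$ itself into a $k$-system. For $x$ in
$\Gamma$, the map $u\mapsto(\sigma_{u}x)(\Lambda)=x(u)$ is an arbitrary map
$U\to Y$, and over an infinite field it need not be polynomial.
\end{remark}

\begin{remark}
Sontag's finiteness theory is phrased in terms of the observation algebra
$\mathcal{A}_{f}$, generated by the components of the maps
$v\mapsto f(vw)$. Send $a$ in $A(X_{f})$ to the function
$v\mapsto a(\sigma_{v}f)$. This homomorphism is one-to-one because $N_{f}$
is dense, and it takes the coordinates to the generators of
$\mathcal{A}_{f}$. So $A(X_{f})\simeq\mathcal{A}_{f}$, which recovers his
description of the canonical states as the $k$-points of $\mathcal{A}_{f}$.
\end{remark}

The comparison result from which Sontag deduces uniqueness (his
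Lemma~4.13) becomes an inclusion between subsets of $\Gamma$.

\begin{corollary}
Let the $k$-systems $\Sigma$ and $\hat\Sigma$ realize the same polynomial
response map $f$. If $\Sigma$ is quasi-reachable and $\hat\Sigma$ is
algebraically observable, there is exactly one morphism
$\Sigma\to\hat\Sigma$.
\end{corollary}

\begin{proof}
Define the polynomial maps $H$ and $\hat H$ as in the proof of
Theorem~\ref{thm:main}. By continuity, $H(X)\subseteq X_{f}$. By
Lemma~\ref{lem:coord}(b), $\hat H$ is an isomorphism onto a closed set,
which contains $N_{f}$ and hence $X_{f}$. So $T:=\hat H^{-1}\circ H$ is
defined and polynomial, and it is a morphism by \eqref{eq:H}. It is the
only one, since \eqref{eq:morph} forces $\hat H\circ T=H$.
\end{proof}

\subsection{Generalizations}

As in \citet[Section~8.3]{sontag2026}, let $U$ and $Y$ now be arbitrary
$k$-spaces, and drop the requirement $P(x^{\#},0)=x^{\#}$. The resulting
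systems are \textit{generalized $k$-systems}. Their basic observables are
the functions $b\circ h^{w}$, $b$ in $A(Y)$.

\begin{theorem}\label{thm:gen}
For a map $f:U^{*}\to Y$, the following are equivalent:
\begin{enumerate}
\item[(a)] Some generalized $k$-system realizes $f$.
\item[(b)] For each word $w$ and each $b$ in $A(Y)$, the functions
$u\mapsto b(f(vuw))$, $v$ in $U^{*}$, lie in a finite-dimensional subspace
of $A(U)$.
\item[(c)] Some canonical generalized $k$-system realizes $f$.
\end{enumerate}
The system in \textup{(c)} is unique up to a unique isomorphism.
\end{theorem}

\begin{proof}
(c) $\Rightarrow$ (a) is trivial.

(a) $\Rightarrow$ (b) Write $b(h^{w}(P(x,u)))=\sum a_{i}(x)q_{i}(u)$ and put
$x=P(x^{\#},v)$. The functions in (b) then lie in the span of the finitely
many $q_{i}$.

(b) $\Rightarrow$ (c) By Lemma~\ref{lem:coord}(b) we may take $Y$ closed in
some $k^{J}$, so that $\Gamma$ is closed in $k^{U^{*}\times J}$. Fix $w$ and
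a coordinate $b$ of $Y$, and let $V\subseteq A(U)$ be a subspace as in (b).
No nonzero element of $V$ vanishes at every point, so the evaluations span
the dual of $V$. Choose among them a basis $e_{c}$, $c$ in $C$, and let the
$\ell_{c}$ form the dual basis of $V$. Then
$q(u)=\sum_{c}\ell_{c}(u)q(c)$ for all $q$ in $V$. Hence the $b$-coordinate
of \eqref{eq:interp} holds on $N_{f}$, and so on $X_{f}$. The proof of
Theorem~\ref{thm:main} uses \eqref{eq:interp} only one coordinate at a time.
With the verification of $\sigma_{0}f=f$ omitted, it therefore gives both
(c) and uniqueness.
\end{proof}

\begin{remark}
Sontag's generalized polynomial response maps satisfy (b). For such an $f$,
each $b\circ f$ belongs by definition to all of his algebras $C_{(n)}$, and
each $\varphi$ in $C_{(n)}$, $n\ge 1$, has a finite expansion
$\varphi(vu)=\sum\varphi_{i}(v)q_{i}(u)$ with $\varphi_{i}$ in $C_{(n-1)}$
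and $q_{i}$ in $A(U)$. Expanding $|w|+1$ times gives (b). Thus
Theorem~\ref{thm:gen} includes his Theorem~8.2, whose proof is only sketched
there.
\end{remark}

\section{Addendum: Connection to Earlier Work}\label{sec:add}

\subsection{Polynomial systems}

Theorem~\ref{thm:main}, the space $\Gamma$, and the observability map $H$
are due to \citet{sontag1979,sontag2026}, building on \citet{sontag1976}.
He also notes that algebraic observability makes $H$ a closed immersion
(his Lemma~4.10), and he uses $N_{f}$ as a set-theoretic realization (his
Theorem~4.1). Our interpolation step is related to his Main Lemma
(Lemma~4.12), which recovers the coefficients of a polynomial from its
values in order to construct observable quotients. What we add is the
observation that interpolation, applied to $f$ itself, gives equations
valid on $\overline{N_{f}}$. This makes the closure a $k$-system directly,
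with no other realization constructed first.

\subsection{Shift realizations}

Taking the shifts of a behavior as states goes back to \citet{nerode1958};
see \citet{eilenberg1974}. Their linear span gives the Hankel-matrix
realization of \citet{fliess1974} and the linear representation systems of
\citet{matsuo2003}. Their closed span in a Hilbert space gives the
restricted shift realization of a linear system; see for instance
\citet{fuhrmann1974}. Our $\Sigma_{f}$ is the analogue of these for the
Zariski closure, and the uniqueness argument follows the same classical
pattern.

\subsection{Categorical minimization}

General minimization theorems
\citep{goguen1972,arbib1974,colcombet2020} factor a morphism from an initial
system to a final one. Remark~\ref{rem:gamma} shows that the usual candidate
for the final system is not a $k$-system, and
\citet[Section~8.4]{sontag2026} observes that his responses do not seem to
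fit the general frameworks. One may treat $U$ as a bare alphabet, as in
\citet[Lemma~3.2]{colcombet2020}, but this only yields transitions that are
polynomial in the state for each fixed input. Polynomiality in the state and
the input jointly is what Lemma~\ref{lem:interp} supplies.

\end{document}
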